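# Global finite-time tracking for damped, fully actuated USVs under actuator magnitude and rate constraints, with sharp limits for mission envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The thrusters of a surface vessel are limited in force and in the rate at which that force can change. This work determines how much of each is needed for trajectory tracking. We consider a fully actuated uncrewed surface vessel (USV) with stabilizing damping, parameters in a known compact convex set, and an unknown disturbance with known bounds on its size and rate. Only position and heading are measured. The proposed controller respects asymmetric magnitude and rate limits simultaneously. Suppose that the force demanded by the reference velocity, and by every fraction of it, meets these limits with some margin, however small. Then, without measurement noise, the tracking error becomes exactly zero in finite time from every initial state. Small noise with a known bound $n$ leaves an error of order $n^{1/3}$. The margin need not be known. For missions specified by bounds on the reference and the disturbance, the requirement is necessary up to the case of equality. If one limit falls below its threshold, some mission cannot be tracked by any admissible input, even with full knowledge of the vessel and the future disturbance.

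## 1. Introduction

Surveying, docking and station keeping all require a USV to follow a prescribed motion in wind and waves. Its actuators have finite strength and finite slew rate, often different in the two directions. Its hydrodynamic coefficients are uncertain, and its velocity may not be measured. A designer therefore needs to know which missions the actuators can support, and needs a controller that carries out those missions.

Verma, Kumar and Arya [1] augmented the vessel dynamics with smooth saturation models and applied backstepping. For a known vessel with measured velocity, they gave one controller for asymmetric magnitude limits and another for symmetric magnitude and rate limits. They concluded that the errors converge globally and exponentially to a residual ball. However, their saturation results [1, Theorems 1 and 3] assume a bounded command, while their control laws [1, Theorems 2 and 4] invert matrices that become singular at the limits. No condition relates the mission to the actuators. Section 4.2 shows that such a condition is needed, and that the global exponential estimate fails even when one holds.

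Several other approaches address parts of the problem. The author of [2] proved ultimate boundedness for marine vehicles with magnitude and rate limits. The authors of [3] obtained exact finite-time tracking with a disturbance observer, without imposing such limits. For manipulators with viscous friction, global tracking under magnitude limits was proved in [4, 5] for suitably restricted references. With both kinds of limit, semi-global regulation of linear plants was studied in [6], and adaptive tracking of a modified reference system in [7].

More recently, the authors of [8] proved semi-global practical stabilization of an underwater vehicle under both limits. The authors of [9] obtained prescribed performance under magnitude limits, with a sufficient condition involving the gains and the initial state. The output-feedback scheme of [10] handles both limits for uncertain nonlinear systems and keeps the error in an adjustable funnel. Its initial states lie in a known compact set, and its feasibility condition involves auxiliary bounds whose a priori computation is left open. These three works treat more general plants than ours, but none gives global exact tracking or a matching necessary condition. To our knowledge, no earlier result does both for a disturbed vessel with rate limits.

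Our first contribution is a single controller for asymmetric magnitude and rate limits that replaces the residual ball of [1] by zero error in finite time (Theorem 2). It needs neither the true parameters nor a velocity measurement. In return, we assume stabilizing damping, a bounded disturbance and a feasibility margin. Exactness refers to noise-free measurements, and we bound the error caused by small noise. Without noise and for bounded initial velocities, the total time spent off the reference grows linearly with the initial error, which is the best possible order.

Our second contribution is a converse (Theorems 3 and 4). For a mission envelope, the twelve limits (three channels, two directions, magnitude and rate) have thresholds given by the inverse dynamics. Our controller succeeds when all limits exceed their thresholds, and no controller succeeds when one falls below. For a single mission our condition is in general only sufficient, and we identify a case in which it is sharp as well.

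The design borrows Levant's exact differentiator [11, 12], incremental dynamic inversion [13], and the idea of a reference governor [14]. The parameter update follows Yakubovich's method of recursive goal inequalities [15]. The principle that a model consistent with the data can replace the true model also underlies [16]. The step specific to this work is to use the actuator limits as the goal inequalities. A command that violates them yields progress in the parameter estimate. A command that satisfies them makes the vessel follow its plan, even if the estimate is wrong.

Section 2 formulates the problem. Section 3 presents the controller and the proofs. Section 4 gives examples, and Section 5 concludes.

## 2. Problem Formulation

Let $\eta=[x,y,\psi]^\top\in\mathbb R^3$ be the position and heading, and let $\nu=[u,v,r]^\top$ be the body-fixed velocity. As in [1], the motion is governed by

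$$
\dot\eta=J(\psi)\nu,\qquad M\dot\nu+N(\nu)=\tau+b(t),\qquad N(\nu)=C(\nu)\nu+D(\nu)\nu. \tag{1}
$$

Here $\tau$ is the input, $b$ is the disturbance, $M=[m_{ij}]$ is the symmetric inertia matrix, $D$ is the damping matrix, and

$$
J(\psi)=\begin{bmatrix}\cos\psi&-\sin\psi&0\\ \sin\psi&\cos\psi&0\\0&0&1\end{bmatrix},\qquad
C(\nu)=\begin{bmatrix}0&0&-\pi_2\\0&0&\pi_1\\ \pi_2&-\pi_1&0\end{bmatrix},
$$

with $\pi_1=m_{11}u$ and $\pi_2=m_{22}v+m_{23}r$.

Collect the inertia and damping coefficients in a vector $\theta$. Then $M_\theta$ is linear in $\theta$, and $N_\theta(\nu)=\sum_l\theta_l\varphi_l(\nu)$. The $\varphi_l$ may be any finite family of known, locally Lipschitz maps, each positively homogeneous of some degree at least one. This covers the linear, modulus and cubic terms of the usual ship models. We write

$$
Y(\nu,\alpha)\theta=M_\theta\alpha+N_\theta(\nu),\qquad F_\theta[\nu]=Y(\nu,\dot\nu)\theta .
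$$

The symbols $M,N,F$ without a subscript refer to the true parameter $\theta^*$.

The actuators are described by twelve positive numbers, which define the boxes

$$
U=\prod_{i=1}^3[-\tau_{im},\tau_{iM}],\qquad R=\prod_{i=1}^3[-\rho_{im},\rho_{iM}].
$$

Let $U_\sigma$ and $R_\sigma$ be these boxes with every face moved inward by $\sigma$. A Lipschitz signal is *$\sigma$-admissible* if it takes values in $U_\sigma$ and its derivative lies in $R_\sigma$ almost everywhere. *Admissible* means $0$-admissible.

For a reference $\eta_d$, put $\nu_d=J(\psi_d)^\top\dot\eta_d$ and $z=\eta-\eta_d$. We call $(\nu_d,b)$ a *mission*, and $f=F[\nu_d]-b$ its *demand*.

**Assumption 1.** The parameter $\theta^*$ lies in a known compact convex set $\Theta$ on which $M_\theta\succ0$. There are known constants $\underline p,\bar p,d_0>0$ such that each $\theta\in\Theta$ admits a symmetric matrix $P_\theta$ with $\underline pI\preceq P_\theta\preceq\bar pI$ and

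$$
\nu^\top P_\theta M_\theta^{-1}N_\theta(\nu)\ge d_0\|\nu\|^2\qquad\text{for all }\nu. \tag{2}
$$

For dissipative damping, $\nu^\top D_\theta(\nu)\nu\ge d_0\|\nu\|^2$, inequality (2) holds with $P_\theta=M_\theta$. The set $\Theta$ need not be small.

**Assumption 2.** The signals $\nu_d$ and $\dot\nu_d$ are bounded, and $\dot\nu_d$ is Lipschitz. The disturbance is Lipschitz, with $\|b\|,\|\dot b\|\le b_M$ for a known $b_M$. The controller receives the current values of $\eta_d,\nu_d,\dot\nu_d$ and a measurable signal $\eta_m$ with $\|\eta_m-\eta\|\le n$, where $n\in[0,1]$ is known.

**Assumption 3.** There is a known $\lambda_*\in[0,1]$ with the following properties.

(a) For some $d_1>0$, all $\theta\in\Theta$, and all $e$ and $t$,

$$
e^\top P_\theta M_\theta^{-1}\big[N_\theta(\lambda_*\nu_d+e)-N_\theta(\lambda_*\nu_d)\big]\ge d_1\|e\|^2. \tag{3}
$$

(b) For some unknown $\varepsilon>0$, every $\lambda\in[\lambda_*,1]$ and almost every $t$,

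$$
F[\lambda\nu_d]-b\in U_\varepsilon,\qquad
\lambda M\ddot\nu_d+\lambda N'(\xi)\dot\nu_d-\dot b\in R_\varepsilon \tag{4}
$$

at every point $\xi$ of differentiability of $N$ with $\|\xi-\lambda\nu_d(t)\|\le\varepsilon$.

The default choice is $\lambda_*=0$, for which (a) is just (2). The choice $\lambda_*=1$ is available for slow references. Indeed, suppose that $\nu\mapsto D_\theta(\nu)\nu$ is strongly monotone with modulus $d$, and that $\|C_\theta(e)\|\le c_C\|e\|$. Since

$$
C_\theta(\nu_d+e)(\nu_d+e)-C_\theta(\nu_d)\nu_d=C_\theta(\nu_d+e)e+C_\theta(e)\nu_d ,
$$

skew-symmetry gives (3), with $P_\theta=M_\theta$, whenever $c_C\sup\|\nu_d\|<d$.

Part (b) concerns only the true vessel. If $N$ is continuously differentiable, it is equivalent to the signals $F[\lambda\nu_d]-b$ being admissible with a common positive margin. The points $\xi$ account for the corners of terms such as $|r|v$.

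**Problem 1.** Design an output-feedback controller that keeps $\tau$ and $\dot\tau$ in the interiors of $U$ and $R$ and, when $n=0$, achieves $\eta=\eta_d$ after a finite time from every initial state.

**Problem 2.** Determine the actuator limits below which asymptotic tracking is impossible for every controller.

## 3. Main Results

The controller consists of an observer, a saturation model, a velocity planner and a parameter update. The first two run continuously, and the last two are reset at sampling instants. The sampling period is arbitrary, and we take it as the unit of time.

### 3.1. Velocity and acceleration observer

We begin with bounds that do not depend on the controller.

**Lemma 1.** Under Assumptions 1 and 2, there are known constants $\bar\nu$ and $L$ such that every admissible input gives

$$
\|\nu\|,\ \|\dot\nu\|,\ \|\ddot\nu\|\le\bar\nu,\qquad \|\eta^{(3)}\|\le L\qquad\text{for almost all }t\ge t_0 .
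$$

The time $t_0$, and bounds on these signals over $[0,t_0]$, can be chosen uniformly for $\nu(0)$ in a bounded set.

*Proof.* Let $V=\frac12\nu^\top P_{\theta^*}\nu$. By (2) and the bounds on $\tau$ and $b$, there is a known $c$ such that

$$
\dot V\le-d_0\|\nu\|^2+c\|\nu\|\le-\frac{d_0}{\bar p}V+\frac{c^2}{2d_0}.
$$

Hence $V(t)\le V(0)e^{-d_0t/\bar p}+\bar pc^2/(2d_0^2)$, which bounds $\nu$. Equation (1) then bounds $\dot\nu$. Since $\tau$ and $b$ are Lipschitz and $N$ is locally Lipschitz, it also bounds $\ddot\nu$. Differentiating the kinematics twice bounds $\eta^{(3)}$. ∎

Write $\lfloor a\rceil^q=|a|^q\operatorname{sign}a$. We apply Levant's second-order differentiator componentwise:

$$
\begin{aligned}
\dot\chi_0&=\chi_1-\kappa_0L^{1/3}\lfloor\chi_0-\eta_m\rceil^{2/3},\\
\dot\chi_1&=\chi_2-\kappa_1L^{2/3}\lfloor\chi_0-\eta_m\rceil^{1/3},\\
\dot\chi_2&=-\kappa_2L\operatorname{sign}(\chi_0-\eta_m).
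\end{aligned}\tag{5}
$$

The initial values are $\chi_0(0)=\eta_m(0)$ and $\chi_1(0)=\chi_2(0)=0$. Solutions are understood in the sense of Filippov.

We use the following known result [11, Theorems 5 and 6], [12]. There are gains $\kappa_0,\kappa_1,\kappa_2$ and a constant $c_L$ with this property: if $\|\eta^{(3)}\|\le L$ from some time on, then from any observer state and after a finite transient,

$$
\|\chi_l-\eta^{(l)}\|\le c_Ln^{(3-l)/3},\qquad l=0,1,2 .
$$

For $n=0$, the length of the transient is bounded on bounded sets of initial errors.

Let $S=J(\psi)^\top J'(\psi)$, which is a constant matrix. Then $\ddot\eta=J(\psi)(\dot\nu+rS\nu)$, so we define

$$
\hat\eta=\chi_0,\qquad \hat\nu=J(\hat\psi)^\top\chi_1,\qquad \hat\alpha=J(\hat\psi)^\top\chi_2-\hat rS\hat\nu ,
$$

where $\hat\psi$ and $\hat r$ are the third entries of $\hat\eta$ and $\hat\nu$. These estimates are continuous in time.

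Put $\tilde Y=Y(\hat\nu,\hat\alpha)-Y(\nu,\dot\nu)$. By Lemma 1 and local Lipschitz continuity, there are a known constant $c_s$ and an integer $k_0\ge t_0$ such that, with $s=c_sn^{1/3}$,

$$
\|\hat\eta-\eta\|,\ \|\hat\nu-\nu\|,\ \|\hat\alpha-\dot\nu\|,\ \|\tilde Y\|,\ \|\tilde Y\theta\|\le s\qquad(t\ge k_0,\ \theta\in\Theta). \tag{6}
$$

The observer error equations depend on the motion only through $\eta^{(3)}$. Thus, for $n=0$, the integer $k_0$ is bounded in terms of a bound on $\|\nu(0)\|$, whatever the initial pose.

### 3.2. Input magnitude and rate saturation model with asymmetric bounds

Fix an interval $[k,k+1]$ and a number $\sigma>0$ such that $2\sigma$ is smaller than all twelve limits. Let $\tau_c$ be a continuous command, and let $\bar\tau_c$ be its projection onto $U_\sigma$. The applied input is generated by the rate limiter

$$
\dot\tau_i\in
\begin{cases}
\{\rho_{iM}-\sigma\},&\tau_i<\bar\tau_{ci},\\
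[-\rho_{im}+\sigma,\ \rho_{iM}-\sigma],&\tau_i=\bar\tau_{ci},\\
\{-\rho_{im}+\sigma\},&\tau_i>\bar\tau_{ci}.
\end{cases}\tag{7}
$$

We say that the command *passes the test* if, for every $i$ and all distinct $t,t'\in[k,k+1]$,

$$
-\tau_{im}+2\sigma-3s\le\tau_{ci}(t)\le\tau_{iM}-2\sigma+3s, \tag{8a}
$$

$$
-\rho_{im}+2\sigma-\frac{3s}{|t'-t|}\le\frac{\tau_{ci}(t')-\tau_{ci}(t)}{t'-t}\le\rho_{iM}-2\sigma+\frac{3s}{|t'-t|}. \tag{8b}
$$

Without noise, this says that $\tau_c$ is $2\sigma$-admissible.

**Theorem 1.** Let $\tau$ solve (7) on $[k,k+1]$ with $\tau(k)\in\operatorname{int}U$. Then $\tau\in\operatorname{int}U$ throughout, and $\dot\tau\in R_\sigma$ almost everywhere. If the command passes the test, then $\Delta=\max_i|\tau_i-\tau_{ci}|$ satisfies

$$
\Delta(t)\le12s+\max\{0,\ \Delta(k)-\sigma(t-k)\}. \tag{9}
$$

*Proof.* The rate bound is part of (7). The component $\tau_i$ decreases whenever it exceeds $\tau_{iM}-\sigma$, and increases whenever it is below $-\tau_{im}+\sigma$. This proves the first assertion.

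For the second, we approximate the command by a $2\sigma$-admissible signal, using the infimal convolution familiar from McShane's extension theorem. Fix $i$ and set

$$
\omega(h)=\max\{(\rho_{iM}-2\sigma)h,\ -(\rho_{im}-2\sigma)h\},\qquad
g_0(t)=\min_{t'\in[k,k+1]}\big[\tau_{ci}(t')+\omega(t-t')\big].
$$

Condition (8b) says that $\tau_{ci}(t)-\tau_{ci}(t')\le\omega(t-t')+3s$. Hence $\tau_{ci}-3s\le g_0\le\tau_{ci}$. Since $\omega$ is subadditive, $g_0(t)-g_0(t')\le\omega(t-t')$ for all $t,t'$.

Let $g$ be $g_0$ clipped to $[-\tau_{im}+2\sigma,\tau_{iM}-2\sigma]$. Clipping preserves the slope bounds, and (8a) gives $|g-\tau_{ci}|\le6s$. Projection onto $U_\sigma$ is nonexpansive in each component, so $|g-\bar\tau_{ci}|\le6s$ as well.

If $\tau_i-g>6s$, then $\tau_i>\bar\tau_{ci}$, and therefore

$$
\dot\tau_i-\dot g\le(-\rho_{im}+\sigma)-(-\rho_{im}+2\sigma)=-\sigma .
$$

The case $\tau_i-g<-6s$ is symmetric. Since $|\tau_i-g|\le\Delta(k)+6s$ at time $k$, we obtain

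$$
|\tau_i(t)-g(t)|\le6s+\max\{0,\Delta(k)-\sigma(t-k)\}.
$$

Adding $|g-\tau_{ci}|\le6s$ gives (9). ∎

### 3.3. Controller design and tracking analysis

Choose any $\bar\delta>0$, and any $\bar\sigma>0$ such that $2\bar\sigma$ is smaller than all twelve limits. At time $k$ the controller stores a speed fraction $\lambda_k$, an estimate $\theta_k$ and a counter $j_k$. Initially $\lambda_0=\lambda_*$, $j_0=0$, and $\theta_0\in\Theta$ is arbitrary. Define

$$
\gamma_k=\max\{(1+j_k)^{-1/4},\,n^{1/6}\},\qquad \sigma_k=\bar\sigma\gamma_k,\qquad\delta_k=\bar\delta\gamma_k . \tag{10}
$$

**Planning.** At time $k$, compute

$$
e_0=\hat\nu(k)-\lambda_k\nu_d(k),\qquad e_1=\hat\alpha(k)-\lambda_k\dot\nu_d(k).
$$

If $\max\{\|e_0\|,\|e_1\|\}>\delta_k$, then $[k,k+1]$ is a *coasting* interval. In this case set $\lambda_{k+1}=\lambda_*$ and $\nu_c=\lambda_*\nu_d$.

Otherwise it is a *steering* interval. Set $\lambda_{k+1}=\min\{1,\lambda_k+\delta_k\}$, and let $q_k$ be $\hat\eta(k)-\eta_d(k)$ with each entry clipped to $[-\delta_k,\delta_k]$. With $h=t-k$, define

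$$
\nu_c=\big[\lambda_k+(\lambda_{k+1}-\lambda_k)\phi(h)\big]\nu_d+(1-\phi(h))e_0+h(1-h)^2e_1-\beta(h)J(\psi_d)^\top q_k, \tag{11}
$$

where $\phi(h)=3h^2-2h^3$ and $\beta(h)=30h^2(1-h)^2$. Then $\int_0^1\beta=1$, and

$$
(\nu_c,\dot\nu_c)(k)=(\hat\nu,\hat\alpha)(k),\qquad
(\nu_c,\dot\nu_c)(k+1)=\lambda_{k+1}(\nu_d,\dot\nu_d)(k+1). \tag{12}
$$

**Command.** On either kind of interval, apply (7) with $\sigma=\sigma_k$ and

$$
\tau_c=\tau+W\theta_k,\qquad W=Y(\nu_c,\dot\nu_c)-Y(\hat\nu,\hat\alpha). \tag{13}
$$

**Update.** At time $k+1$, apply the test (8) to the recorded command. If it passes, keep the estimate and the counter. If it fails, select any one violated inequality. Replace $\theta_k$ in it by a variable $\theta$, keeping the recorded $\tau$ and $W$ fixed. Moving all terms to one side, without rescaling, puts it in the form $\ell(\theta)=a^\top\theta+a_0\le0$, where $\ell(\theta_k)>0$. Set

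$$
\theta_{k+1}=\operatorname{Proj}_\Theta\Big(\theta_k-\frac{\sigma_k\,a}{1+\|a\|^2}\Big),\qquad j_{k+1}=j_k+1 . \tag{14}
$$

We first check that the true vessel can execute every plan once $\delta_k$ is small.

**Lemma 2.** Under Assumptions 2 and 3(b), there is $\delta^*>0$ such that $g^*=F[\nu_c]-b$ is $\varepsilon/2$-admissible on $[k,k+1]$ whenever $\delta_k\le\delta^*$.

*Proof.* Write $\nu_c=\lambda\nu_d+w$, with $\lambda=\lambda_*$ when coasting and $\lambda=\lambda_k$ when steering. By (11), $\|w\|,\|\dot w\|,\|\ddot w\|\le c_w\delta_k$, where $c_w$ depends only on the bounds for the reference. Let $c_N$ be a Lipschitz constant of $N$ on the ball of radius $\sup\|\nu_d\|+2\varepsilon$, and put

$$
\delta^*=\frac{\varepsilon}{2c_w(1+\|M\|+c_N)} .
$$

Then $g^*$ is within $\varepsilon/2$ of $F[\lambda\nu_d]-b$, so $g^*\in U_{\varepsilon/2}$.

The mean value theorem for Lipschitz maps [17, Proposition 2.6.5] states that $N(\xi_2)-N(\xi_1)=A(\xi_2-\xi_1)$ for some $A$ in the convex hull of the generalized Jacobians on the segment $[\xi_1,\xi_2]$. Since $\|w\|<\varepsilon$, it follows that almost everywhere

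$$
\dot g^*=\big(\lambda M\ddot\nu_d+\lambda A\dot\nu_d-\dot b\big)+\big(M\ddot w+A\dot w\big),
$$

with $A$ in the closed convex hull of the matrices $N'(\xi)$ allowed in (4). The first bracket lies in $R_\varepsilon$ by convexity. The second has norm at most $\varepsilon/2$. ∎

The next theorem solves Problem 1.

**Theorem 2.** Let Assumptions 1–3 hold, and apply the controller (5), (7), (10)–(14) to the vessel (1). There are constants $n^*>0$ and $c$, independent of the initial state, with the following property. If $n\le n^*$, then for all $\eta(0),\nu(0)\in\mathbb R^3$ and $\tau(0)\in\operatorname{int}U$, solutions exist for all time, and every solution satisfies:

1. $\tau\in\operatorname{int}U$ at all times, and $\dot\tau\in\operatorname{int}R$ almost everywhere.
2. Only finitely many updates occur, and there is a finite $T$ such that
$$
\|\eta(t)-\eta_d(t)\|+\|\nu(t)-\nu_d(t)\|\le c\,n^{1/3}\qquad(t\ge T).
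$$
In particular, tracking is exact after time $T$ when $n=0$.
3. If $n=0$, the total time $T_{\rm off}$ during which $\eta\ne\eta_d$ satisfies
$$
\|z(0)\|/c'\le T_{\rm off}\le c'(1+\|z(0)\|),
$$
where $c'$ depends on the initial state only through a bound on $\|\nu(0)\|$. The lower bound holds for every admissible input.

*Proof.* The proof has five steps.

*Step 1: existence and constraints.* On each sampling interval, the closed loop is a differential inclusion. Its right-hand side is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Local solutions therefore exist [18].

Theorem 1 gives assertion 1, and Lemma 1 then bounds $\nu$. The right-hand side of (5) grows at most linearly. Hence no solution escapes in finite time, and (6) holds.

For $k\ge k_0$, put

$$
W^\circ=W+\tilde Y=Y(\nu_c,\dot\nu_c)-Y(\nu,\dot\nu).
$$

By Lemma 1 and (11), there is a constant $G$, independent of $k$, $n$ and the initial state, with two properties on $[k,k+1]$, for every $\theta\in\Theta$. It bounds $\|W\|$ and $\|W\theta\|$. It is also a Lipschitz constant for $W^\circ$ and for $\tau+W^\circ\theta$.

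*Step 2: the test fails only finitely often.* Choose an integer $j^*$ such that $\gamma^*=(1+j^*)^{-1/4}$ satisfies $\bar\sigma\gamma^*\le\varepsilon/6$ and $\bar\delta\gamma^*\le\delta^*$. Require $(n^*)^{1/6}\le\gamma^*$.

Consider a failure on an interval with $j_k\ge j^\circ:=\max\{j^*,k_0\}$. Since $j_k\le k$, we have $k\ge k_0$. By Lemma 2, $g^*$ is $3\sigma_k$-admissible. Equation (1) gives $\tau+W^\circ\theta^*=g^*$, so $\tau+W\theta^*$ is within $s$ of $g^*$. This signal therefore satisfies every inequality in (8) with slack at least $\sigma_k$. In particular $\ell(\theta^*)\le-\sigma_k$, and so

$$
a^\top(\theta_k-\theta^*)\ge\sigma_k . \tag{15}
$$

We claim that $\|a\|\le3G$. If the selected inequality comes from (8a), then $\pm a^\top$ is a row of $W(t)$, and the claim is clear. If it comes from (8b), its violation implies

$$
3s<|\tau_{ci}(t')-\tau_{ci}(t)|\le G|t'-t|+2s .
$$

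Thus $s\le G|t'-t|$. Here $\pm a^\top$ is a row of a difference quotient of $W$, so $\|a\|\le G+2s/|t'-t|\le3G$.

Projection onto $\Theta$ does not increase the distance to $\theta^*$. From (14) and (15),

$$
\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2-\frac{\sigma_k^2}{1+\|a\|^2}
\le\|\theta_k-\theta^*\|^2-\frac{\bar\sigma^2}{(1+9G^2)\sqrt{1+j_k}} .
$$

Summing over these failures and comparing the sum with an integral gives, for all $k$,

$$
\sqrt{1+j_k}\le\sqrt{1+j^\circ}+\frac{(1+9G^2)(\operatorname{diam}\Theta)^2}{2\bar\sigma^2}. \tag{16}
$$

So the number of failures is at most some $\bar j$, and $\sigma_k,\delta_k$ have positive lower bounds. These bounds depend on the solution only through $k_0$.

Call a maximal string of consecutive passed intervals after $k_0$ a *run*. During a run, $\theta_k,\sigma_k,\delta_k$ are constant, and we denote them by $\theta,\sigma,\delta$. The last run is infinite.

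Below, $O(s)$ denotes a quantity bounded by $s$ times a constant that is independent of $n$, the run and the initial state. Since $s/\gamma_k\le c_sn^{1/6}$, we can reduce $n^*$ so that each of the finitely many such bounds used below is at most $\frac12\min\{\sigma,\delta\}$. We shall use the identity

$$
F_\theta[\nu]-F_\theta[\nu_c]=-W^\circ\theta=\tau-\tau_c+O(s). \tag{17}
$$

It holds for the current estimate $\theta$, however far that is from $\theta^*$.

*Step 3: coasting ends.* Consider consecutive coasting intervals in a run. The command is continuous across their endpoints, $\Delta\le G$, and (9) gives

$$
\Delta(k+1)\le12s+\max\{0,\Delta(k)-\sigma\}.
$$

Thus $\Delta(k)$ falls by at least $\sigma/2$ per interval until it is at most $\sigma$. One interval later, at a time $t_1$, it is at most $12s$. From then on, $\Delta(t)\le24s$ for as long as coasting continues in the run.

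Let $e=\nu-\lambda_*\nu_d$. For $t\ge t_1$, (17) reads

$$
M_\theta\dot e+N_\theta(\lambda_*\nu_d+e)-N_\theta(\lambda_*\nu_d)=O(s).
$$

By (3), the derivative of $\frac12e^\top P_\theta e$ is at most $-d_1\|e\|^2+O(s)\|e\|$. Since $e(t_1)$ is uniformly bounded, there are constants $c_1,c_2>0$ such that

$$
\|e(t)\|+\|\dot e(t)\|\le c_1\exp(-c_2(t-t_1))+O(s).
$$

After a coasting interval $\lambda_k=\lambda_*$, so $e_0$ and $e_1$ are within $s$ of $e(k)$ and $\dot e(k)$. Hence, unless the run ends first, steering begins after a number of intervals that is bounded in terms of the lower bounds on $\sigma$ and $\delta$.

*Step 4: steering persists and removes the error.* On a steering interval, (12) gives $W(k)=0$, and hence $\Delta(k)=0$. By (9), $\Delta\le12s$ on the whole interval. Equation (17) becomes

$$
M_\theta(\dot\nu-\dot\nu_c)+N_\theta(\nu)-N_\theta(\nu_c)=O(s),\qquad\|\nu(k)-\nu_c(k)\|\le s .
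$$

Gronwall's inequality yields

$$
\|\nu-\nu_c\|+\|\dot\nu-\dot\nu_c\|=O(s)\qquad\text{on }[k,k+1]. \tag{18}
$$

By (6), (12) and (18), the next values of $e_0$ and $e_1$ are $O(s)$. So all later intervals of the run are steering intervals. The constant in (18) does not accumulate, because each plan starts from the current estimates.

After at most $\lceil1/\delta\rceil$ steering intervals, we have $\lambda_k=1$ and $e_0,e_1=O(s)$. From then on,

$$
\nu=\nu_d-\beta J(\psi_d)^\top q_k+O(s),\qquad
\dot z=\big(J(\psi)-J(\psi_d)\big)\nu-\beta q_k+O(s). \tag{19}
$$

The first term of $\dot z$ has zero third entry and norm at most $\bar\nu|z_3|$. Moreover, $q_k$ is within $s$ of the clipped value of $z(k)$. Integrating the third component gives, for $i=3$ and $t\in[k,k+1]$,

$$
|z_i(k+1)|\le\max\{0,|z_i(k)|-\delta\}+O(s),\qquad |z_i(t)|\le|z_i(k)|+O(s). \tag{20}
$$

Therefore, after at most $2|z_3(k)|/\delta+2$ further intervals, $z_3=O(s)$ for the rest of the run. The first term of $\dot z$ is then $O(s)$, so (20) holds for $i=1,2$ as well. The same argument brings $z_1$ and $z_2$ to $O(s)$. Finally $q_k=O(s)$, and (19) gives $\nu-\nu_d=O(s)$. Applied to the last run, this proves assertion 2.

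*Step 5: time spent off the reference.* Let $n=0$, and fix a bound on $\|\nu(0)\|$. Then $k_0$ and $\bar j$ are bounded. Also $\|\dot z\|\le c_z$ for some $c_z\ge1$ and every admissible input, which gives the lower bound.

By Steps 3 and 4, there is a constant $c_3$ such that $z$ vanishes on all but the first $c_3(1+\|z(k)\|)$ intervals of a run that starts at $k$. Let $m(k)$ count the intervals before $k$ on which $z$ does not vanish identically. Then $\|z(k)\|\le\|z(0)\|+c_zm(k)$.

Consequently, one run (possibly empty) together with the failure that follows it multiplies $1+\|z(0)\|+m$ by at most $2+c_3c_z$. There are at most $\bar j+1$ runs, and $m(k_0)\le k_0$. Hence

$$
T_{\rm off}\le(2+c_3c_z)^{\bar j+1}(1+\|z(0)\|+k_0),
$$

which proves assertion 3. ∎

The proof requires no excitation, and $\theta_k$ need not approach $\theta^*$. Assertion 3 bounds the total time off the reference. It does not bound $T$, since a late change in the disturbance may trigger a late update.

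### 3.4. Necessity of the actuator requirement

We now turn to Problem 2. The next result covers every admissible input, including one computed from the true model and the whole future disturbance.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that the demand $f$ is periodic and not admissible. Then there is $E_0>0$ such that $\limsup_{t\to\infty}\|z(t)\|\ge E_0$ for every admissible input and every initial state.

*Proof.* Suppose that $\limsup\|z\|<E\le1$. By Lemma 1 and Assumption 2, $z^{(3)}$ is eventually bounded by a constant independent of the input and the initial state. Taylor expansions at $t\pm h$ give, for large $t$,

$$
\|\dot z\|\le c_4(E/h+h^2),\qquad\|\ddot z\|\le c_4(E/h^2+h).
$$

Take $h=E^{1/3}$. The kinematics then show that $\nu-\nu_d$ and $\dot\nu-\dot\nu_d$ are eventually bounded by a constant times $E^{1/3}$. Since $\tau-f=F[\nu]-F[\nu_d]$, we obtain $\limsup\|\tau-f\|\le c_5E^{1/3}$.

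Because $f$ is Lipschitz but not admissible, there are $i$ and $\Delta_0>0$ for which one of two cases occurs.

*Case 1.* Some value $f_i(t)$ is at distance at least $\Delta_0$ from $[-\tau_{im},\tau_{iM}]$.

*Case 2.* Some increment $f_i(t')-f_i(t)$, with $t<t'$, is at distance at least $2\Delta_0$ from $(t'-t)[-\rho_{im},\rho_{iM}]$.

In either case, an admissible $\tau$ differs from $f$ by at least $\Delta_0$ at one of the times involved. The same holds after a shift by any number of periods. Hence $c_5E^{1/3}\ge\Delta_0$, and we may take $E_0=\min\{1,(\Delta_0/c_5)^3\}$. ∎

Missions are usually specified by bounds. Let $K_0,K_1,K_2,B_0,B_1$ be compact convex neighborhoods of the origin in $\mathbb R^3$, not necessarily symmetric. The *envelope* $\mathcal E$ consists of all missions defined on $\mathbb R$, with $\dot\nu_d$ and $b$ Lipschitz, such that almost everywhere

$$
\nu_d\in K_0,\quad\dot\nu_d\in K_1,\quad\ddot\nu_d\in K_2,\quad b\in B_0,\quad\dot b\in B_1 .
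$$

Let $U^*$ and $R^*$ be the smallest closed boxes such that $f\in U^*$ and $\dot f\in R^*$ almost everywhere, for every mission in $\mathcal E$. Their twelve faces are the thresholds.

**Theorem 4.** Let Assumption 1 hold, and let $n=0$.

1. If $U^*\subset\operatorname{int}U$ and $R^*\subset\operatorname{int}R$, then the controller with $\lambda_*=0$, and with $b_M$ bounding $B_0$ and $B_1$, tracks every mission in $\mathcal E$ exactly after a finite time, from every initial state allowed in Theorem 2.
2. If $U^*\not\subset U$ or $R^*\not\subset R$, then $\mathcal E$ contains a periodic mission that no admissible input tracks asymptotically, from any initial state.
3. Consider a single periodic mission satisfying Assumption 2. Suppose that $N$ is continuously differentiable and that (3) holds with $\lambda_*=1$. If $f$ is $\varepsilon$-admissible for some $\varepsilon>0$, the controller tracks the mission exactly after a finite time. If $f$ is not admissible, no admissible input tracks it asymptotically.

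*Proof.* For assertion 1, we verify Assumption 3(b). Choose $\varepsilon_1>0$ such that $U^*\subset U_{2\varepsilon_1}$ and $R^*\subset R_{2\varepsilon_1}$. By homogeneity,

$$
F[\mu\nu_d]-F[\nu_d]=(\mu-1)M\dot\nu_d+\sum_l(\mu^{\deg\varphi_l}-1)\theta_l^*\varphi_l(\nu_d).
$$

The supremum norm and the Lipschitz constant of this signal tend to zero as $\mu\to1$, uniformly over $\mathcal E$. Fix $\mu>1$ such that $F[\mu\nu_d]-b$ is $\varepsilon_1$-admissible for all missions in $\mathcal E$. Then choose $\varepsilon\in(0,\varepsilon_1]$ such that $\mu K_0$ contains the closed $\varepsilon$-neighborhood of $K_0$.

Let $(\nu_d,b)\in\mathcal E$ and $\lambda\in[0,1]$. Since $(\lambda\nu_d,b)\in\mathcal E$, the first inclusion in (4) holds. Next, fix a time $t$ at which $\ddot\nu_d$ and $\dot b$ exist, and a point $\xi$ as in (4). Define

$$
\tilde\nu(\cdot)=\lambda\nu_d(\cdot)+\xi-\lambda\nu_d(t).
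$$

Then $(\tilde\nu/\mu,b)\in\mathcal E$, so $F[\tilde\nu]-b$ is $\varepsilon_1$-admissible. This signal is differentiable at $t$, and its derivative there is the second expression in (4). As a limit of difference quotients, that derivative lies in $R_{\varepsilon_1}\subset R_\varepsilon$. Theorem 2 now applies.

For assertion 2, some mission $(\nu_d,b)\in\mathcal E$ has a demand that violates a value bound or an increment bound inside a compact interval $I$. The violation is strict, so it persists for $\mu(\nu_d,b)$ with some $\mu\in(0,1)$.

Multiply this pair by a smooth, compactly supported cutoff that takes values in $[0,1]$ and equals one near $I$. The sets $\mu K_l$ and $\mu B_l$ lie in the interiors of $K_l$ and $B_l$. Hence the product belongs to $\mathcal E$ if the first two derivatives of the cutoff are small enough. Repeating the product with disjoint supports gives a periodic mission in $\mathcal E$ whose demand is not admissible. Theorem 3 applies to it.

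For assertion 3, $N'$ is uniformly continuous on bounded sets. So $\varepsilon$-admissibility of $f$ implies (4) for $\lambda=1$, with a smaller margin. The two claims follow from Theorems 2 and 3. ∎

## 4. Illustrative Examples

The following examples are worked analytically. No simulations are reported.

### 4.1. Tracking of an elliptical trajectory by CyberShip II

The data tabulated in [1] give $m_{11}=25.8$, $m_{22}=33.8$, $m_{23}=1.0948$ and $m_{33}=1.76$. The entries of $D(\nu)\nu$ are

$$
\begin{aligned}
D_1&=(0.72253+1.32742|u|+5.86643u^2)u,\\
D_2&=(2+36.47287|v|+0.805|r|)v+(7.25+0.845|v|+3.45|r|)r,\\
D_3&=-(0.0313+3.95645|v|+0.13|r|)v+(1.9-0.08|v|+0.75|r|)r .
\end{aligned}
$$

The cubic surge term may be omitted without affecting what follows.

The linear damping has an indefinite symmetric part, so $P=M$ does not satisfy (2). We use instead the energy–Casimir combination

$$
\nu^\top P\nu=\nu^\top M\nu-\frac{0.85}{m_{22}}(\pi_1^2+\pi_2^2).
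$$

It is positive definite, because $m_{11}<m_{22}$ and

$$
\nu^\top M\nu=\frac{\pi_1^2}{m_{11}}+\frac{\pi_2^2}{m_{22}}+\Big(m_{33}-\frac{m_{23}^2}{m_{22}}\Big)r^2 .
$$

The Coriolis terms conserve both $\nu^\top M\nu$ and $\pi_1^2+\pi_2^2$. Therefore

$$
\nu^\top PM^{-1}N(\nu)=\Big(1-0.85\frac{m_{11}}{m_{22}}\Big)uD_1+\Big(0.15v-0.85\frac{m_{23}}{m_{22}}r\Big)D_2+rD_3 .
$$

The first term is at least $0.25u^2$. The quadratic part of the remainder is at least $0.3v^2-1.01|vr|+1.7r^2$, which is positive definite. Its cubic part is at least

$$
\begin{cases}
5.47|v|^3-4.72v^2|r|+0.65|r|^3,&vr\ge0,\\
5.47|v|^3-0.47|v|r^2+0.65|r|^3,&vr<0 .
\end{cases}
$$

The first expression is nonnegative because $4(4.72)^3/(27\cdot5.47^2)<0.53$. The second is nonnegative because $|v|r^2\le|v|^3+|r|^3$. Thus this vessel satisfies (2).

Now take the reference of [1],

$$
x_d=4\sin0.02t,\qquad y_d=2.5(1-\cos0.02t),\qquad\psi_d=0.02\sin0.02t,
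$$

with magnitude limits $\pm5$ and rate limits $\pm4$. Here $|u_d|\le0.08$, $|v_d|\le0.052$ and $|r_d|\le4\cdot10^{-4}$. The entries of $\dot\nu_d$ and $\ddot\nu_d$ are at most $0.0017$ and $4\cdot10^{-5}$ in magnitude.

On and near this velocity range, $|N_i|<0.21$, and the absolute row sums of $M$ and $N'$ are below $35$ and $16$. For every $\lambda\in[0,1]$, the reference therefore contributes less than $0.27$ to each force in (4), and less than $0.03$ to each rate.

By Theorem 2 with $n=0$, every disturbance with $|b_i|\le4.7$ and $|\dot b_i|\le3.9$ is rejected exactly after a finite time, from any initial position and velocity. Conversely, let $b$ have the period of the ellipse. By Theorem 3, asymptotic tracking is impossible if some $|b_i|$ reaches $5.3$, or if some $|\dot b_i|\ge4.1$ on an interval.

### 4.2. Station keeping and comparison with the estimate of [1]

For a constant reference, Assumption 3 says only that $-b$ is admissible with some margin. No hull parameter enters this condition.

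The proofs of [1, Theorems 2 and 4] end with an estimate of the form

$$
\mathcal V(t)\le\mathcal V(0)e^{-2at}+c\,b_M^2,\qquad\mathcal V\ge\tfrac12\|z\|^2,
$$

where $b_M$ bounds only $\|\dot b\|$. For a constant disturbance, it predicts $z\to0$. By Theorem 3, this is impossible for a vessel satisfying Assumption 1 when $\eta_d=0$ and $b_1=\tau_{1m}+1$.

The estimate also fails to be global when $b=0$. Start from rest at a distance $d$ from the set point, with the correct heading. Then $\mathcal V(0)=O(1+d^2)$, so for large $d$ the estimate halves the distance within a time independent of $d$. By Lemma 1, every admissible input needs a time at least proportional to $d$. The linear bound in Theorem 2 is the correct global replacement.

### 4.3. A feasible trajectory that cannot be reached

The intermediate values of $\lambda$ cannot simply be dropped from Assumption 3. Consider a vessel whose resistance has a hump:

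$$
M=I,\qquad D(\nu)=(11-20\|\nu\|+10\|\nu\|^2)I,\qquad U=[-1.2,1.2]\times[-0.5,0.5]^2 .
$$

Since $D\succeq I$, Assumption 1 holds. Let $b=0$ and $\nu_d=[1,0,0]^\top$. The demands at $\lambda=0$ and $\lambda=1$ are the constants $0$ and $[1,0,0]^\top$, both interior to $U$.

At $\|\nu\|=\frac12$, however, the resistance is $1.75$, while $\|\tau\|<1.4$. Hence $\frac{d}{dt}\|\nu\|<0$ there. A vessel starting from rest never exceeds half the reference speed, and its error grows without bound under every admissible input.

## 5. Conclusions

For a damped, fully actuated USV with uncertain parameters, we obtained global tracking from position and heading measurements under simultaneous asymmetric magnitude and rate limits. Any positive feasibility margin is enough. Tracking is exact after a finite time without noise, and the error is of order $n^{1/3}$ for small noise. For mission envelopes, the required limits coincide with those that every controller needs, apart from the undecided case of equality.

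The applied force is Lipschitz but need not be smooth. The update assumes that the command recorded over one sampling period can be tested exactly, and the constants have not been optimized. A fully digital implementation, and an exact solvability criterion for an arbitrary single mission, remain to be studied.

## References

[1] R. M. K. Verma, S. R. Kumar, H. Arya, Trajectory tracking control of USV with actuator constraints in the presence of disturbances, arXiv:2506.17005 (2025).

[2] K. D. von Ellenrieder, Dynamic surface control of trajectory tracking marine vehicles with actuator magnitude and rate limits, Automatica 105 (2019).

[3] N. Wang, H. R. Karimi, H. Li, S.-F. Su, Accurate trajectory tracking of disturbed surface vehicles: a finite-time control approach, IEEE/ASME Trans. Mechatronics 24 (2019).

[4] A. Zavala-Río, E. Aguiñaga-Ruiz, V. Santibáñez, Global trajectory tracking through output feedback for robot manipulators with bounded inputs, Asian J. Control 13 (2011) 430–438.

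[5] D. J. López-Araujo, A. Zavala-Río, V. Santibáñez, F. Reyes, A generalized global adaptive tracking control scheme for robot manipulators with bounded inputs, Int. J. Adapt. Control Signal Process. 29 (2015) 180–200.

[6] A. A. Stoorvogel, A. Saberi, Output regulation of linear plants with actuators subject to amplitude and rate constraints, Int. J. Robust Nonlinear Control 9 (1999) 631–657.

[7] A. Leonessa, W. M. Haddad, T. Hayakawa, Y. Morel, Adaptive control for nonlinear uncertain systems with actuator amplitude and rate saturation constraints, Int. J. Adapt. Control Signal Process. 23 (2009) 73–96.

[8] M.-Q. Le, Y. Tan, J. Yang, J. Monty, Y. Pu, Input-constrained active disturbance rejection control for AUVs, arXiv:2610.17498 (2026).

[9] A. K. Gkesoulis, C. Vlachos, G. K. Fourlas, C. P. Bechlioulis, G. C. Karras, Adaptive prescribed performance trajectory tracking for uncertain autonomous underwater vehicles with input saturation, arXiv:2610.20957 (2026).

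[10] P. S. Trakas, C. P. Bechlioulis, Output feedback adaptive performance control, arXiv:2608.15758 (2026).

[11] A. Levant, Higher-order sliding modes, differentiation and output-feedback control, Int. J. Control 76 (2003) 924–941.

[12] E. Cruz-Zavala, J. A. Moreno, Levant's arbitrary-order exact differentiator: a Lyapunov approach, IEEE Trans. Automat. Control 64 (2019).

[13] S. Sieberling, Q. P. Chu, J. A. Mulder, Robust flight control using incremental nonlinear dynamic inversion and angular acceleration prediction, J. Guid. Control Dyn. 33 (2010).

[14] E. Garone, S. Di Cairano, I. Kolmanovsky, Reference and command governors for systems with constraints: a survey on theory and applications, Automatica 75 (2017).

[15] V. A. Bondarko, V. A. Yakubovich, The method of recursive aim inequalities in adaptive control theory, Int. J. Adapt. Control Signal Process. 6 (1992).

[16] D. Ho, H. M. Le, J. C. Doyle, Y. Yue, Online robust control of nonlinear systems with large uncertainty, arXiv:2103.11055 (2021).

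[17] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

[18] K. Deimling, Multivalued Differential Equations, de Gruyter, 1992.
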